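# MEMORY BOUNDS FOR PURE STRATEGIES AGAINST SEQUENCES WITH AVERAGES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $a_1,\dots,a_r$ be the rows of a real matrix $A=\|a(i,j)\|$ with $s$ columns. At each of the times $1,2,\dots$ an experimenter, who has seen nature's earlier choices, names a row $i$; nature names a column $j$, and the experimenter receives $a(i,j)$. Nature's sequence is *allowable* if its vector of column frequencies tends to a limit $q$. Put $F(z)=\max_i a_i\cdot z$ and $M=F(q)$. A strategy *succeeds* if, against every allowable sequence, the lower limit of its average payoff is at least $M$. It *succeeds exactly* if the average always converges to $M$.

Hannan [6] and Blackwell [3] attained $M$ with mixed strategies. Baum, Ferguson and Katz [2] found pure strategies which succeed exactly. Their experimenter counts every column, and so uses on the order of $n^{s-1}$ states of memory at time $n$, and $n^s$ states up to time $n$. We ask how much of this memory is needed.

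A pure strategy is a function $f$ from words in the columns to rows. Its continuation after the word $w$ is $f_w(u)=f(wu)$. Following Kalai and Stanford [7], we measure memory by counting continuations. Let $B(n)$ be the number of distinct $f_w$ with $|w|=n$, and $C(n)$ the number with $|w|\le n$. Thus $B(n)$ is the number of states needed at time $n$ by a machine which is told the time, and $C(n)$ is the number needed up to time $n$ by a machine which is not.

We assume that the rows are distinct, since merging equal rows increases neither count. Row $i$ is *best* at $q$ if $a_i\cdot q=F(q)$. It is *essential* if it is the only best row at some probability vector. A *tie* is a probability vector with positive coordinates at which at least two essential rows are best, and a *triple tie* is one at which at least three are. If there is no tie, a constant strategy succeeds exactly.

We show that, for every real matrix with a tie, the least order of $B(n)$ for a successful strategy is $n$. The least order of $C(n)$ is $n^2$ if there is a triple tie. If there is none, it is $n$, provided that $A$ is rational or in general position. For rational matrices we also determine the least order for exact success, which is sometimes larger. "Least order $n^d$" means that $O(n^d)$ is attainable and $o(n^d)$ is not.

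The closest earlier bounds concern approximate counting. Ajtai et al. [1] showed that a deterministic counter needs polynomially many states even when it is told the time. Wang [8] showed that order $n^{s-1}$ states are needed to estimate all the frequencies in every word of length $n$. These results do not apply directly here, since the experimenter reports no estimates and is judged only in the limit, on allowable sequences. For $s\ge3$ he in fact needs fewer states. Our Lemma 2 takes from [1] the idea of labelling a state by an extreme count over the words leading to it, and from [8] that of exploiting a value which few labels assume. It also uses Blackwell's method of steering a vector sum [4].

**2. Example.** Let $A$ be the identity matrix, so that the experimenter is guessing nature's next symbol. For $s=2$ he may play in rounds. During round $k$ he keeps one guess and counts hits minus misses. The round ends when the count reaches $\pm2^k$, and he changes his guess if the count is negative. This strategy succeeds exactly and has $C(n)=O(n)$. A round may last forever, but then the two guesses are equally good.

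For $s=3$, a comparison of the first two symbols may last forever while the third is the most frequent. The experimenter can prevent this by counting time as well, at a cost of order $n^2$ states. The theorem shows that there is no cheaper remedy. The uniform vector is a triple tie, and the least order of $C(n)$ is $n^2$ for every $s\ge3$.

The matrix with rows $(0,6),(3,5),(5,3),(6,0)$ has ties at $q_1=\frac14,\frac12,\frac34$ and no triple tie. Here order $n$ states suffice to earn at least $M$, but order $n^2$ are needed to earn exactly $M$.

The lower bound on $B$ depends on purity. Take times with $n_{k+1}\ge2n_k$. Select in advance, independently and uniformly, $k$ plays in $(n_k,n_{k+1}]$, and use in the next interval a row best against this sample. The sample frequencies tend to $q$ almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma, so the average payoff tends to $M$. Each pure strategy in this mixture has $B(n)\le r(k+1)^s$ in the $k$th interval, a bound which may grow as slowly as we please. (For independent coin tosses, Cover [5] showed that bounded time-dependent memory can test the bias.)

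**3. Main result.** We say that $A$ is in *general position* if, for each $i$, every square submatrix of the matrix with rows $a_h-a_i$, $h\ne i$, is nonsingular. Almost every real matrix has this property.

THEOREM. *Let $A$ be a real matrix which has a tie. All strategies below are pure.*

*(a) No successful strategy has $B(n)=o(n)$, and hence none has $C(n)=o(n)$. Some exactly successful strategy has $B(n)=O(n)$, and hence $C(n)=O(n^2)$.*

*(b) If $A$ has a triple tie, no successful strategy has $C(n)=o(n^2)$. If $A$ has no triple tie, and is rational or in general position, some successful strategy has $C(n)=O(n)$.*

*(c) If no row is best at every tie, no exactly successful strategy has $C(n)=o(n^2)$. If some row is best at every tie, and $A$ is rational and has no triple tie, some exactly successful strategy has $C(n)=O(n)$.*

In the irrational cases not covered by (b) or (c), we have only the bounds in (a).

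Write $Q(w)$ for the vector of column counts of a word $w$, and $\alpha$ for the largest difference between two entries of $A$. Two essential rows are *neighbors* if both are best at some tie.

LEMMA 1. *(a) At every probability vector $q$ some essential row is best. If the essential row $i$ is not best at $q$, it has a neighbor $i'$ with $a_{i'}\cdot q>a_i\cdot q$.*

*(b) Suppose there is no triple tie. Let $i,i'$ be neighbors and $\ell=a_i-a_{i'}$. Then both rows are best at every probability vector $q$ with $\ell\cdot q=0$. If $A$ is in general position, there is $\delta>0$ such that $i$ is best whenever $0\le\ell\cdot q\le\delta$.*

*(c) If no row is best at every tie, there are ties $p^1,\dots,p^r$ and positive weights $\theta_l$ with sum $1$ such that $q=\sum\theta_lp^l$ is a tie and $F(q)<\sum\theta_lF(p^l)$.*

An *automaton* has a set of states, one of them initial. The state determines the row played, and the state and nature's column determine the next state. The continuations of a strategy are the states of an automaton which plays it. A *cycle* is a nonempty word, read from a reachable state, which leads back to that state. Since nature may repeat a cycle forever, in a successful automaton

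$$\text{every cycle } w \text{ pays at least } F(Q(w)). \tag{1}$$

Given a row $i$, call an occurrence of a word *clean* if row $i$ is played against each of its letters. A pair of nonempty words $u^+,u^-$ is *transient for $i$* if there is $\kappa>0$ such that, in every cycle, any family of disjoint clean occurrences of $u^+$ and $u^-$ leaves at least a fraction $\kappa$ of the letters uncovered.

LEMMA 2. *Consider a successful automaton, a tie $p$, and an essential row $i$ best at $p$. Suppose that for every nonzero $\lambda$ orthogonal to $p$ there is a pair, transient for $i$, with $\lambda\cdot Q(u^+)>0>\lambda\cdot Q(u^-)$. Then the number $c(n)$ of states reachable within $n$ plays is not $o(n^2)$.*

PROOF OF LEMMA 1. (a) The positive probability vectors at which all rows pay differently are dense, which gives the first assertion. For the second, join to $q$ a positive vector at which only $i$ is best. Let $p$ be the last point of this segment at which $i$ is best; it is positive. Some essential row $i'$ is best at points beyond $p$ and arbitrarily near it. Then $a_{i'}-a_i$ vanishes at $p$ and is positive beyond it.

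(b) The positive probability vectors with $\ell\cdot q=0$ form a convex set. The subset on which $i$ is best is nonempty and relatively closed. It is also relatively open, since all essential rows other than $i,i'$ are strictly worse there. It is therefore the whole set, and the first assertion follows on taking closures.

Now let $A$ be in general position, and suppose that a third essential row is best at a probability vector $q$ with $\ell\cdot q=0$. Let $I$ be the set of essential rows best at $q$, and $J$ the support of $q$. The vectors $a_h-a_i$, $h\in I\setminus\{i\}$, restricted to $J$, form a matrix which annihilates $q$. By general position it has fewer rows than columns, and full row rank. We can thus give small positive values to the coordinates outside $J$, and adjust those in $J$, so that the rows in $I$ still pay equally. Normalizing gives a triple tie, a contradiction. Hence the other essential rows are strictly worse wherever $\ell\cdot q=0$, and compactness gives $\delta$.

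(c) Choose a tie $p^l$ at which row $l$ is not best. Suppose that no convex combination with positive weights is a tie. Then the best essential row is locally constant, hence constant, on the set of these combinations. By continuity it is best at every $p^l$, which is impossible. So some such combination $q$ is a tie. If $h$ is best at $q$, then $F(q)=\sum\theta_l\,a_h\cdot p^l<\sum\theta_lF(p^l)$.

PROOF OF LEMMA 2. Suppose that $c(n)=o(n^2)$. We construct an allowable sequence $x$ against which the automaton must nearly always play row $i$. We then alter $x$, without the automaton's noticing, into an allowable sequence $x'$ against which row $i$ is not best.

By compactness, finitely many pairs serve for all unit vectors $\lambda\perp p$. They have a common constant $\kappa$ and lengths at most $D$, and there is $b\in(0,1]$ such that each $\lambda$ has a pair with

$$\lambda\cdot Q(u^+)\ge b|u^+|,\qquad \lambda\cdot Q(u^-)\le-b|u^-|.$$

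Put $H=2/\min_jp_j\ge4$. Choose probability vectors $q,q'$ within Euclidean distance $b/(4H+4)$ of $p$ such that $q_j\ge p_j/2$ for all $j$, only $i$ is best at $q$, and $i$ is not best at $q'$. They are obtained by moving $p$ slightly toward a point where $i$, or another essential row best at $p$, is the only best row. Put

$$\gamma=F(q')-a_i\cdot q'>0,\qquad K=2\alpha/\gamma.$$

The constants in $O(\cdot)$ may depend on all these choices.

*Step 1. The sequence $x$.* Fix a sequence $\xi$ with frequencies $q$. A play at which the automaton uses a row $h\ne i$ is a *deviation*. Nature answers the $m$th use of such a row $h$ with $\xi_m$. At the other plays she spells out words of her own, whose letters we call *chosen*. She can do this because the past determines the automaton's next row.

Play is divided into blocks. Block $k$ begins after $n_k$ plays, where $n_1=0$. Put $L_k=1+\lfloor(n_k^2\,c(2n_k))^{1/4}\rfloor$. As $n_k\to\infty$,

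$$L_k\to\infty,\qquad L_k=o(n_k),\qquad c(n_k+L_k)=o(L_k^2). \tag{2}$$

The block opens with a *probe* $w_k$ of exactly $L_k$ plays, described in Step 2. Nature then takes a word which brings the number of chosen letters $j$ in the block up to $\lfloor HL_kq_j\rfloor$, for every $j$. This is possible because $Hq_j\ge1$. The block ends when this word has been spelled out.

Whatever the probes, and even if some block never ends, the following holds for every row $h$. If $h$ is used $m_h$ times in the first $n$ plays, the counts of the columns played against it are $m_hq+o(n)$. Hence $x$ has frequencies $q$, and the total payoff is $\sum_hm_h\,a_h\cdot q+o(n)$. Since only $i$ is best at $q$, success implies that there are $o(n)$ deviations. In particular every block ends. If block $k$ contains $N_k$ deviations, its count vector is

$$HL_kq+O(N_k+1), \tag{3}$$

and we have

$$\sum_{l<k}(N_l+1)=o(n_k),\qquad n_{k+1}\sim n_k\sim H\sum_{l<k}L_l. \tag{4}$$

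*Step 2. The probe.* We drop the subscript $k$ from $L_k$ and $w_k$. Let $v$ be the state at the start of the block. Let $\lambda\perp p$ be a unit vector, to be specified in Step 3, and $u^\pm$ its pair. For a word $u$ read from $v$, let $N(u)$ be the number of deviations, and put

$$\Gamma(u)=\lambda\cdot Q(u)+\tfrac12b|u|+KN(u).$$

For each state $v'$ reachable from $v$ within $L$ plays, let $\phi(v')$ be the minimum of $\Gamma$ over the words of length at most $2L$ leading from $v$ to $v'$.

Consider the disjoint intervals $(\beta,\beta+3D]$ with $\beta=0,3D,6D,\dots$ and $\beta\le bL/2$. Select one containing $\phi(v')$ for the fewest states $v'$, and let $G$ be the set of these states. By (2),

$$|G|\le\frac{6D\,c(n_k+L)}{bL}=o(L).$$

Put $e_k=|G|+N_k+1$. Then $\sum_{l<k}e_l=o(n_k)$.

The probe is a succession of *segments*. At the start of a segment nature takes $u^+$ if $\phi\le\beta+1$ at the current state, and $u^-$ otherwise. The segment lasts until that word is spelled out or the probe ends. Call it clean if it is complete and has no deviation. The other segments have total length at most $N_k+D(N_k+1)$.

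We claim that there is a word $w'$ of length at most $3L$, leading from $v$ to the same state as $w$, such that

$$\lambda\cdot Q(w')+KN(w')\le\lambda\cdot Q(w)-\tfrac12bL+O(e_k). \tag{5}$$

Suppose first that, at the state reached by some prefix of $w$, the minimum defining $\phi$ is attained by a word of length $2L$. Substitute that word for the prefix. The result $w'$ satisfies $\Gamma(w')\le\Gamma(w)$ and $2L\le|w'|\le3L$, which gives (5).

Otherwise every minimizing word along the probe can be extended by a letter. Over any part of the probe, therefore, the change in $\phi$ is at most the change in $\Gamma$. The quantity $\psi=\max(\phi-\beta,0)$ starts at $0$ and rises by at most $K+2$ in a play. It falls by at least $b/2$ over a clean $u^-$ segment. After a clean $u^+$ segment it is at most $1+2D\le3D$, and so it is $0$ unless the segment ends in $G$.

To count the segments ending in $G$, repeatedly delete runs of consecutive segments which begin and end at the same state. This divides the segments into cycles and a path whose segments end at distinct states. By transience, the total length of the cycles is at most $\kappa^{-1}$ times that of the segments which are not clean. At most $|G|$ segments of the path end in $G$. Hence $O(e_k)$ segments in all end in $G$.

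The rises of $\psi$ over segments therefore total $O(e_k)$. It follows that the final value of $\psi$ is $O(e_k)$, and that there are $O(e_k)$ clean $u^-$ segments. All but $O(e_k)$ letters of $w$ thus lie in clean $u^+$ segments, so that $\lambda\cdot Q(w)\ge bL-O(e_k)$. A minimizing word $w'$ for the final state has $\Gamma(w')\le bL/2+O(e_k)$. This proves (5).

*Step 3. The sequence $x'$.* Replace each $w_k$ in $x$ by $w'_k$. Outside the probes the automaton passes through the same states as before. Let block $k$ of $x'$ begin after $n'_k$ plays. Its length lies between $(H-1)L_k$ and $(H+2)L_k$, up to $O(e_k)$. By (4) this length is $o(n_k)$, and $n'_k$ has the same order as $n_k$.

Let $\pi$ be the orthogonal projection on $p^\perp$, and put

$$Z_k=\pi\big(Q(x'_1\cdots x'_{n'_k})-n'_kq'\big).$$

The earlier blocks determine $Z_k$. In block $k$ we take $\lambda=Z_k/\|Z_k\|$, or any unit vector in $p^\perp$ if $Z_k=0$. Since $\|\pi q\|$ and $\|\pi q'\|$ are at most $b/(4H+4)$, (3) gives

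$$Z_{k+1}-Z_k=\pi\big(Q(w'_k)-Q(w_k)\big)+R_k,\qquad \|R_k\|\le\tfrac12bL_k+O(e_k).$$

By (5), $\lambda\cdot(Z_{k+1}-Z_k)\le O(e_k)$. As $\|Z_k\|=O(n_k)$, we obtain

$$\|Z_{k+1}\|^2\le\|Z_k\|^2+O(n_ke_k+L_k^2+e_k^2).$$

Summation gives $\|Z_k\|=o(n_k)$. The map $\pi$ is injective on the vectors with coordinate sum $0$, so $x'$ is allowable, with frequencies $q'$.

Finally, (5) gives $KN(w'_k)\le4L_k+O(e_k)$. The deviations against $x'$ therefore have upper density at most $4/(K(H-1))\le2\gamma/(3\alpha)$. The upper limit of the average payoff is at most $a_i\cdot q'+2\gamma/3<F(q')$, which contradicts success.

PROOF OF THE THEOREM. Parts 1 and 2 give the lower bounds, and Parts 3 and 4 the strategies.

PART 1. We prove the lower bounds in (a) and (b). Suppose that $f$ succeeds and $B(n)=o(n)$. The automaton with states $(f_w,|w|)$ has $c(n)=o(n^2)$. It has no cycles, so every pair is transient. A nonzero vector orthogonal to a tie has coordinates of both signs, so we may take $u^\pm$ to be single letters. This contradicts Lemma 2.

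Now let $p$ be a triple tie, and use the automaton with states $f_w$. Take three essential rows best at $p$, one of them $i$. They are not collinear, since the middle one would then not be essential. Given a nonzero $\lambda\perp p$, we can therefore choose $i'$ among them so that $a_{i'}-a_i$ and $\lambda$ are independent. Both vanish at $p$. Taking rational vectors near $p$ and clearing denominators, we find words $u^\pm$ and $\rho>0$ with

$$\pm\lambda\cdot Q(u^\pm)>0,\qquad (a_{i'}-a_i)\cdot Q(u^\pm)\ge\rho|u^\pm|.$$

Suppose that disjoint clean occurrences leave $U$ letters of a cycle $w$ uncovered. By (1) the cycle pays at least as much as row $i'$ would, so $\alpha U\ge\rho(|w|-U)$. The pair is thus transient, and Lemma 2 applies.

PART 2. We prove the lower bound in (c). Suppose that $f$ succeeds exactly and $C(n)=o(n^2)$. Every continuation of $f$ has the same two properties.

From any state, for any tie $p$ and any $\eta\in(0,1]$, nature can reach a cycle whose frequency vector is within $\eta$ of $p$. For otherwise, in the automaton started at that state, every pair of words with frequencies within $\eta/2$ of $p$ would be transient, with $\kappa=\eta/4$. Such pairs exist with the signs required in Lemma 2, a contradiction.

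Take $q$, $p^l$, $\theta_l$ from Lemma 1(c), and form an infinite path in stages. Stage $k$ leads to and around a cycle for $q$. It then makes $k$ passes, each leading to and around cycles for $p^1,\dots,p^r$. All these cycles have $\eta=1/k$. Let $d_k$ be the length of the stage, and put $T_0=1$, $T_k=k(T_{k-1}+d_k+d_{k+1})$.

Now insert extra turns around the cycles of stage $k$: as many as fit in $T_k$ plays for the first cycle, and as many as fit in $\theta_lT_k/k$ plays for each cycle belonging to $p^l$. Up to a total error $O(d_k)$, the stage now consists of $T_k$ plays on the first cycle, followed by $k$ passes of length $T_k/k$, each with frequencies within $1/k$ of $q$. Since $d_k=o(T_{k-1})$, the resulting sequence is allowable, with frequencies $q$. By (1), the average payoff at the end of stage $k$ is at least

$$\tfrac12F(q)+\tfrac12\sum_l\theta_lF(p^l)-o(1).$$

It therefore does not converge to $F(q)$, a contradiction.

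PART 3. We construct the strategy in (a). During epoch $k$, which comprises the plays $2^k\le n<2^{k+1}$, the experimenter keeps one row $i$ and compares it with the row $i'\equiv k\pmod r$. He uses consecutive windows of lengths $2^{k-m}$, $m=1,\dots,k$. In window $m$ he adds up the integers

$$\big\lfloor2^m\big(a(i',x_n)-a(i,x_n)\big)\big\rfloor,$$

where $x_n$ is nature's choice. A window is *decisive* if the absolute value of its total exceeds twice its length. At the end of the epoch he changes to $i'$ if there was a decisive window and the first such had positive total.

Given the time, he need remember only $i$, the sign of the first decisive total if there has been one, and a running total of size $O(2^k)$. Hence $B(n)=O(n)$.

Let nature have frequencies $q$. Fix $i,i'$ with $g=(a_{i'}-a_i)\cdot q\ne0$, and fix $m_0\ge1$ with $2^{m_0}|g|>3$. For fixed $m$, the mean of the above integers over window $m$ tends, as $k\to\infty$, to a limit in $(2^mg-1,2^mg]$. For large $k$, then, window $m_0$ is decisive, and no window $m\le m_0$ is decisive with the wrong sign.

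Thus from some epoch on $a_i\cdot q$ never decreases, and it increases within $r$ epochs unless it equals $M$. Eventually only best rows are used. Any initial part of epoch $k$ then pays $M$ per play, with total error $o(2^k)$, so the strategy succeeds exactly.

PART 4. We construct the strategies in (b) and (c). If $A$ is rational, scale it to have integer entries and put $\delta=0$. Otherwise take $\delta>0$ satisfying Lemma 1(b) for all pairs of neighbors. By Lemma 1(a), every essential row has a neighbor.

During round $k=1,2,\dots$ the experimenter keeps an essential row $i$. He compares it with the $k$th term $i'$ in a cyclic list of its neighbors. Put $\ell=a_i-a_{i'}$. A counter $z$ starts at $0$, and $\ell_j$ is added to it when nature plays $j$. If $\delta>0$, the sum is then rounded down to a multiple of $\delta2^{-m}$, where $m$ is the largest integer in $\{1,\dots,k\}$ for which the sum is at most $-2^k+2^k4^{-m}$, and $m=0$ if there is none. The round ends when $|z|\ge2^k$, and $i'$ replaces $i$ if $z<0$.

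The counter takes $O(2^k)$ values in round $k$. This is clear if $\delta=0$, and otherwise each $m$ contributes $O(2^{k-m})$ values. A play changes $z$ by at most $\alpha+\delta$, so a round $k$ reached within $n$ plays has $2^k=O(n)$. The state is $(k,i,z)$, and hence $C(n)=O(n)$.

By Lemma 1(b) and Farkas' lemma, for every row $h$ there are $t,t'\ge0$ such that, coordinatewise,

$$a_i-a_h\ge t\ell+t'(\delta\mathbf 1-\ell).$$

After an initial part $w$ of round $k$ we have $\ell\cdot Q(w)-\delta|w|\le z\le\ell\cdot Q(w)$. Consequently, however long the round lasts,

$$(a_i-a_h)\cdot Q(w)\ge(t-t')z\ge-O(2^k). \tag{6}$$

Let nature have frequencies $q$. Every stretch $w$ of the first $n$ plays satisfies $Q(w)=|w|q+o(n)$, uniformly. Fix $\epsilon>0$, let $n$ be large, and let $k_0$ be least with $2^{k_0}\ge\epsilon n$. Consider a round $k\ge k_0$ completed by time $n$.

If $\ell\cdot q\le0$, then $z\le o(n)$ throughout, so the round ends with $z<0$. If $\ell\cdot q>0$, fix $m\ge1$ with $\delta2^{-m}<\ell\cdot q$. To end with $z<0$, the counter would have to fall by at least $2^k4^{-m}-\delta$ over a final stretch in which each rounding costs at most $\delta2^{-m}$. Over such a stretch it can fall only by $o(n)$. So in this case the round ends with $z>0$.

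In these rounds, then, $a_i\cdot q$ never decreases. If $i$ is not best at $q$, a change occurs within $r$ rounds by Lemma 1(a), and it is a strict improvement by Lemma 1(b). Hence every round $k\ge k_0+r^2$ begun by time $n$ uses a best row. The number of such rounds is bounded in terms of $\epsilon$ and $A$, so they pay $M$ per play, with total error $o(n)$.

Apply (6) to the earlier rounds, with $h$ best at $q$. These rounds pay at least $M$ per play, with total error $O(\epsilon n)+o(n)$, where the constant depends only on $A$. Since $\epsilon$ is arbitrary, the strategy succeeds.

Finally, let $A$ be rational and let row $h$ be best at every tie. By Lemma 1(b), every positive probability vector orthogonal to $\ell$ is a tie at which $i$ is best. These vectors span $\ell^\perp$, so $a_i-a_h$ is a multiple of $\ell$. Thus $|(a_i-a_h)\cdot Q(w)|=O(2^k)$ for every initial part $w$ of round $k$. Since $a_h\cdot q\le M$, the earlier rounds also pay at most $M$ per play, with the same error, and the success is exact. This proves the theorem.
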